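# A short proof of the 4/3 bound on the pairwise independent correlation gap for three inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramachandra and Natarajan proved that the pairwise independent correlation gap of a nonnegative monotone submodular function of $n=3$ random inputs is at most $4/3$, for all marginal probabilities. Their proof enumerates extremal submodular functions and checks them over a partition of the probability space. We give a one-page proof that needs no enumeration, no partition and no linear programming duality. It starts from an optimal distribution, resamples the most likely input, and corrects the one pair of inputs that may still be dependent. We also give short self-contained proofs of their two bounds for general $n$: $4/3$ for small or large marginal probabilities, and $4k/(4k-1)$ for rank functions of $k$-uniform matroids with identical marginal probabilities.

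**Keywords:** Submodularity, pairwise independence, correlation gap, resampling

## 1. Introduction

The correlation gap measures how much the expected value of a set function can grow when independent inputs are allowed to become dependent, with their marginal probabilities held fixed. For nonnegative monotone submodular functions it is at most $e/(e-1)$ (Calinescu et al., 2007; Agrawal et al., 2012). In *Submodularity, pairwise independence and correlation gap*, cited below as RN, Ramachandra and Natarajan replace the independent distribution by the best pairwise independent one. Their main theorem says that with three inputs the resulting gap is at most $4/3$. In this paper we derive that theorem from one identity and one elementary inequality.

### 1.1. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $f(i|S)=f(S\cup\{i\})-f(S)$. A function $f:2^{[n]}\to\mathbb R_+$ is *monotone* if $f(i|S)\ge0$ for all $i$ and $S$. It is *submodular* if $f(i|S)\ge f(i|S')$ whenever $S\subseteq S'$ and $i\notin S'$. We do not assume that $f(\emptyset)=0$. A random set $T\subseteq[n]$ has *marginals* $\boldsymbol x\in[0,1]^n$ if $\mathbb P(i\in T)=x_i$ for all $i$.

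**Definition 1 (Multilinear extension and concave closure)** *$F(\boldsymbol x)$ is the value of $\mathbb E f(T)$ when each $i$ belongs to $T$ independently with probability $x_i$. The concave closure $f^+(\boldsymbol x)$ is the maximum of $\mathbb E f(T)$ over all random sets $T$ with marginals $\boldsymbol x$.*

## 2. Pairwise independent random inputs

### 2.1. The pairwise independent extension

A random set $R$ with marginals $\boldsymbol x$ is *pairwise independent* if $\mathbb P(i,j\in R)=x_ix_j$ for all $i\ne j$.

**Definition 2 (Upper pairwise independent extension)** *$f^{++}(\boldsymbol x)$ is the maximum of $\mathbb E f(R)$ over all pairwise independent random sets $R$ with marginals $\boldsymbol x$. The pairwise independent correlation gap is $f^+(\boldsymbol x)/f^{++}(\boldsymbol x)$, with $0/0=1$.*

Both maxima are attained, since they are taken over nonempty polytopes of distributions. The definitions give $F\le f^{++}\le f^+$.

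### 2.2. Related work

For $n=2$ we have $f^{++}=F$, and the $4/3$ bound is due to Chekuri et al. (2014). Ramachandra and Natarajan (2023) proved it for $f(S)=\min(|S|,1)$ and all $n$.

The proof for $n=3$ in RN (Theorem 19) lists the eight extreme points of the polytope of normalized monotone submodular functions and covers this polytope by three subpolytopes. It computes $f^+$ from fourteen dual solutions and parametrizes all pairwise independent distributions. For a given subpolytope, it then checks seven extremal functions on each of six regions of $[0,1]^3$. The theorem also appears in Ramachandra and Natarajan (2025, Theorem 5). As described in Ramachandra (2026, Remark 2), the proof there likewise partitions both the functions and the marginals.

Ramachandra (2026) extends the bound to $n=4$ by a computer verification of 2,745 linear systems. That proof works with an optimal distribution for $f^+$ rather than with the dual, as ours does. The bound fails for $n\ge5$ (Ramachandra and Natarajan, 2026).

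### 2.3. Contributions

Our contribution is the proof of Theorem 5, which is RN's theorem for $n=3$ at full strength. We write $f$ as a linear function plus two "or" terms, one of which has a fractional argument. Making the two arguments of such a term independent loses at most a quarter of its expected value. A pairwise independent distribution that retains enough of each term is obtained directly from an optimal distribution for $f^+$. Neither $f^+$ nor $f^{++}$ is computed, and the only case distinction is the sign of one covariance.

Section 3 contains the whole proof. Sections 4 and 5 are independent of it and reprove RN's two theorems for general $n$. No proof below relies on a cited result.

## 3. Upper bound for $n=3$ and all $\boldsymbol x$

### 3.1. Key inequality

For $u,v\in[0,1]$ define
$$\varphi(u,v)=u+v-uv=1-(1-u)(1-v).$$
On $\{0,1\}^2$ this is the Boolean "or". The estimate in the next lemma is familiar from Goemans and Williamson (1994), and it underlies inequalities $I_1$ and $I_2$ of RN. We need it for random variables that may take fractional values.

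**Lemma 3** *Let $U,V$ be $[0,1]$-valued random variables with any joint distribution. Let $U',V'$ be independent $[0,1]$-valued random variables with $\mathbb EU'=\mathbb EU$ and $\mathbb EV'=\mathbb EV$. Then $\mathbb E\varphi(U',V')\ge\frac34\,\mathbb E\varphi(U,V)$.*

**Proof** Put $\alpha=\mathbb EU$, $\beta=\mathbb EV$ and $s=\min(1,\alpha+\beta)$. Since $\varphi(u,v)\le\min(1,u+v)$, we have $\mathbb E\varphi(U,V)\le s$. By independence and the AM–GM inequality,
$$\mathbb E\varphi(U',V')=1-(1-\alpha)(1-\beta)\ge1-\Big(1-\frac s2\Big)^2=s\Big(1-\frac s4\Big)\ge\frac34s.\qquad\blacksquare$$

### 3.2. Key identity

Let $X_i(S)$ be the indicator of $i\in S$.

**Lemma 4** *For every monotone submodular $f:2^{[3]}\to\mathbb R_+$ there are constants $a,b,w,c\ge0$ and a function $Y(S)\in[0,1]$, depending only on $S\cap\{1,2\}$, such that*
$$f=aX_1+bX_2+w\,\varphi(X_1,X_2)+c\,\varphi(X_3,Y).\tag{1}$$

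**Proof** Take
$$a=f(1|\{2,3\}),\qquad b=f(2|\{1,3\}),\qquad w=f(1|\{3\})-f(1|\{2,3\}),\qquad c=f(\{3\}).$$
These are nonnegative by the hypotheses on $f$. For $A\subseteq\{1,2\}$ we have $0\le f(3|A)\le f(3|\emptyset)\le c$. So we can write $f(3|A)=c\,(1-Y(A))$ with $Y(A)\in[0,1]$, and we set $Y(A\cup\{3\})=Y(A)$.

On the sets $\{3\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$, the right side of (1) equals $c$, $c+a+w$, $c+b+w$ and $c+a+b+w$. These are the values of $f$. Deleting $3$ from $A\cup\{3\}$ lowers the left side by $f(3|A)$ and the right side by the same amount $c\,(1-Y(A))$. Hence (1) holds on all sets. $\blacksquare$

### 3.3. Main result

**Theorem 5** *Let $f:2^{[3]}\to\mathbb R_+$ be monotone submodular and let $\boldsymbol x\in[0,1]^3$. Then*
$$f^+(\boldsymbol x)\le\tfrac43\,f^{++}(\boldsymbol x).$$

**Proof** Label the inputs so that $x_1,x_2\le x_3$, and write $f$ as in (1). Let $T$ be a random set attaining $f^+(\boldsymbol x)$.

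*Resampling input 3.* Let $T'$ agree with $T$ on $\{1,2\}$ and contain $3$ with probability $x_3$, independently of $T$. The first three terms of (1) take the same values at $T'$ and at $T$. At $T'$ the variables $X_3$ and $Y$ are independent and have the same means as at $T$. By Lemma 3, the last term keeps at least $3/4$ of its expectation. Hence
$$\mathbb Ef(T')\ge\tfrac34\,f^+(\boldsymbol x).\tag{2}$$

*Correcting the pair $\{1,2\}$.* This is the only pair that can still be dependent in $T'$. Put
$$q=\mathbb P(1,2\in T),\qquad d=x_1x_2-q.$$

(a) Suppose $d\le0$. Adding $d,-d,-d,d$ to the probabilities that $T'\cap\{1,2\}$ equals $\emptyset,\{1\},\{2\},\{1,2\}$ makes inputs $1$ and $2$ independent, with the same marginals. Since $B=T'\cap\{3\}$ is independent of $T'\cap\{1,2\}$,
$$F(\boldsymbol x)-\mathbb Ef(T')=d\cdot\mathbb E\big[f(B)-f(B\cup\{1\})-f(B\cup\{2\})+f(B\cup\{1,2\})\big].$$
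The bracket is nonpositive by submodularity. Thus $f^{++}(\boldsymbol x)\ge F(\boldsymbol x)\ge\mathbb Ef(T')$, and (2) gives the result.

(b) Suppose $d>0$. In the distribution of $T'$, move mass $d$ from $\{1,3\}$ to $\{3\}$ and mass $d$ from $\{2,3\}$ to $\{1,2,3\}$. There is enough mass to move, because $x_3x_i\ge x_1x_2$ for $i=1,2$, and so
$$\mathbb P(T'=\{i,3\})=x_3(x_i-q)\ge x_1x_2-q=d.$$
Let $R$ have the new distribution. The move preserves the marginals and the probabilities of containing $\{1,3\}$ and $\{2,3\}$. It raises the probability of containing $\{1,2\}$ from $q$ to $x_1x_2$. So $R$ is pairwise independent with marginals $\boldsymbol x$.

Now compare the expectations of the terms of (1) at $R$ and at $T$.

- The two linear terms are unchanged.
- The third term keeps at least $3/4$ by Lemma 3, since $X_1$ and $X_2$ are independent at $R$.
- The last term equals $c$ on every set containing $3$, so the move does not affect it. It keeps at least $3/4$, as it did at $T'$.

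Therefore $f^{++}(\boldsymbol x)\ge\mathbb Ef(R)\ge\frac34\,\mathbb Ef(T)=\frac34f^+(\boldsymbol x)$. $\blacksquare$

**Remark 6** *The constant is attained by $f(S)=\min(|S|,1)$ at $\boldsymbol x=(1/2,1/2,0)$, where $f^+(\boldsymbol x)=1$ and $f^{++}(\boldsymbol x)=3/4$. The exchange in case (a) is the classical rearrangement step for submodular functions; see, for example, Tchen (1980).*

## 4. Upper bound for general $n$ and small or large $\boldsymbol x$

The next statement is Theorem 24 of RN, without the additional hypothesis $\sum_{i\ge2}x_i\ge n-2$ that they impose in part (ii). The distribution in part (i) is that of Ramachandra and Natarajan (2023), written here as a mixture. The inequality in part (ii) is the standard greedy lower bound.

**Theorem 7** *Let $f:2^{[n]}\to\mathbb R_+$ be monotone submodular and let $0\le x_1\le\dots\le x_n\le1$. Then $f^+(\boldsymbol x)\le\frac43f^{++}(\boldsymbol x)$ if either*

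*(i) $\sum_{i<n}x_i\le1$ and $x_n\le1/4$, or*

*(ii) $x_1\ge3/4$.*

**Proof** Subtracting $f(\emptyset)$ from $f$ can only decrease $4f^{++}-3f^+$, so we may assume that $f(\emptyset)=0$.

(i) Let $p=x_n$. The case $p=0$ is trivial. Otherwise generate $R$ as follows.

- With probability $1-p$, choose $\{i\}$ with probability $x_i$ for each $i<n$, and choose $\emptyset$ otherwise.
- With probability $p(1-p)$, choose $\{n\}$.
- With probability $p^2$, include $n$, and include each $i<n$ independently with probability $x_i/p$.

Then $\mathbb P(n\in R)=p$, and for distinct $i,j<n$,
$$\mathbb P(i\in R)=(1-p)x_i+px_i=x_i,\qquad\mathbb P(i,n\in R)=px_i,\qquad\mathbb P(i,j\in R)=x_ix_j.$$
So $R$ is pairwise independent with marginals $\boldsymbol x$. Also $\mathbb P(R=\{i\})\ge(1-p)x_i$ for every $i\in[n]$. Submodularity gives $f(S)\le\sum_{i\in S}f(\{i\})$, and therefore
$$f^{++}(\boldsymbol x)\ge(1-p)\sum_{i=1}^nx_if(\{i\})\ge\tfrac34f^+(\boldsymbol x).$$

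(ii) With $[0]=\emptyset$, submodularity gives
$$f(S)=\sum_{i\in S}f\big(i\,\big|\,S\cap[i-1]\big)\ge\sum_{i\in S}f\big(i\,\big|\,[i-1]\big).$$
Taking expectations,
$$f^{++}(\boldsymbol x)\ge\sum_{i=1}^nx_if\big(i\,\big|\,[i-1]\big)\ge\tfrac34f([n])\ge\tfrac34f^+(\boldsymbol x).\qquad\blacksquare$$

## 5. Upper bound for $k$-uniform matroids with identical marginals

RN (Theorem 29) derive the following result from closed-form bounds in Ramachandra (2021). One distribution suffices instead. For $k=1$ it is the distribution in Appendix A.2 of RN.

**Theorem 8** *Let $k\in[n]$, $f(S)=\min(|S|,k)$ and $\boldsymbol x=(p,\dots,p)$ with $p\in[0,1]$. Then $f^+(\boldsymbol x)\le\frac{4k}{4k-1}f^{++}(\boldsymbol x)$, with equality when $n=2k$ and $p=1/2$.*

**Proof** We have $f^+(\boldsymbol x)\le\min(np,k)$. Put $r=k/n$. Let $R$ be a uniformly random $k$-subset with probability $1-1/n$, the set $[n]$ with probability $r/n$, and $\emptyset$ with probability $(1-r)/n$. For $i\ne j$,
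$$\mathbb P(i\in R)=r,\qquad\mathbb P(i,j\in R)=\frac{k(k-1)}{n^2}+\frac k{n^2}=r^2,\qquad\mathbb Ef(R)=k-r(1-r)\ge k-\tfrac14.$$

If $p\le r$, keep each element of $R$ independently with probability $p/r$. Given $R$, fix $f(R)$ of its elements. The number of these that survive is a lower bound on the new value of $f$. The new expected value is thus at least $\frac pr(k-\frac14)=np\,(1-\frac1{4k})$.

If $p>r$, add each missing element independently with probability $(p-r)/(1-r)$. By monotonicity, the new expected value is at least $k\,(1-\frac1{4k})$.

In both cases the new set has marginals $\boldsymbol x$. It is pairwise independent, because each new indicator depends only on the corresponding old indicator and on its own independent coin. This proves the bound.

Now let $n=2k$ and $p=1/2$. A uniformly random $k$-subset shows that $f^+(\boldsymbol x)=k$. The size $K$ of any pairwise independent set with these marginals has mean $k$ and variance $k/2$, and satisfies $|K-k|\le k$. Hence
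$$k-\mathbb E\min(K,k)=\tfrac12\,\mathbb E|K-k|\ge\frac{\mathbb E(K-k)^2}{2k}=\frac14.$$
So $f^{++}(\boldsymbol x)\le k-\frac14$, and equality holds in the bound. $\blacksquare$

## 6. Conclusions and an open question

The $4/3$ bound for three inputs comes from applying a two-variable inequality to separate terms of the identity (1), so that the losses do not compound. The pairwise independent distribution built in the proof depends only on the distribution of $T$. It therefore retains $3/4$ of $\mathbb Ef(T)$ for all nonnegative monotone submodular $f$ on three inputs at once.

The argument is specific to $n=3$ because resampling one input leaves a single pair to correct. With four inputs three pairs remain. We leave open whether a similar correction can replace the computer verification in Ramachandra (2026).

## References

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1):150–162, 2012.

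G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *Proceedings of the 12th IPCO Conference*, pages 182–196, 2007.

C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43(6):1831–1879, 2014.

M. X. Goemans and D. P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics*, 7(4):656–666, 1994.

A. Ramachandra. *Towards tightness with pairwise independence, extremal dependence and robust satisficing using linear and conic duality.* PhD thesis, National University of Singapore, 2021.

A. Ramachandra. Dimension dependent correlation gap bounds under restricted independence. arXiv:2609.02659, 2026.

A. Ramachandra and K. Natarajan (RN). Submodularity, pairwise independence and correlation gap. Preprint.

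A. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics*, 37(2):516–555, 2023.

A. Ramachandra and K. Natarajan. Pairwise independent correlation gap. *Operations Research Letters*, article 107255, 2025.

A. Ramachandra and K. Natarajan. Counterexample to a conjecture on the pairwise independent correlation gap using AI. arXiv:2606.19663, 2026.

A. H. Tchen. Inequalities for distributions with given marginals. *The Annals of Probability*, 8(4):814–827, 1980.
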